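\documentclass{article}
\usepackage{amsmath,amssymb}

\title{A Counting Proof of the Distance Formula for Ensemble Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric framework of Wu and Ding, classifiers are points in a Euclidean space and majority voting returns their centroid. The main theorem of that framework expresses the error of the ensemble through the errors of its members and the distances between them. We derive it, at full strength, from one count: if $k$ of $m$ voters are wrong, then $k(m-k)$ pairs disagree. No square has to be multiplied out and no double sum has to be rearranged. The gain is limited, however. The formula is a classical identity of Lagrange with one-line algebraic proofs, and our proof, while it calculates less than these, is not shorter. We also cover arbitrary weights, and prove both NP-hardness theorems of the framework with one small construction.
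\end{abstract}

\section{Introduction}

An ensemble benefits from members that are accurate and that differ from one another. Wu and Ding \cite{WD} made this precise by measuring both qualities with the Euclidean distance over a whole dataset. Their Theorem 2 gives an exact formula for the error of majority voting. We take it as their main theorem, since it is the formula announced in their abstract and it underlies their treatment of diversity, ensemble size and classifier selection. Three questions are considered here:

\begin{enumerate}
\item How little calculation does the formula require?
\item Does the same reasoning apply when the votes are weighted?
\item Is there a comparably short reason why selecting the best classifiers is hard?
\end{enumerate}

The first question is our main concern. The idea is that a quadratic identity for real scores needs to be checked only on hard votes, where each term is a count.

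Section 2 reviews earlier proofs. Section 3 sets up the framework and contains our arguments. Section 4 compares the proofs and returns to the three questions, and Section 5 concludes.

\section{Related work}

Wu and Ding \cite{WD} extended the frameworks of Wu and Crestani \cite{WC} and Bonab and Can \cite{BC} from one query or instance to a dataset. To prove the formula, they expand the squared norm of the centroid, rewrite each cross term by the law of cosines, and collect terms. There is also a journal version \cite{WLD}; our theorem references and comments concern the preprint only.

Lagrange \cite{Lag} found the formula, with weights, as a property of the centre of gravity; see also Darboux \cite{Dar}. Bencze, Popovici and Smarandache \cite{BPS} prove it by induction on the number of points. Another route passes through the distances to the centroid, as in Lemma 4.1 of von Lindheim \cite{vL}. The first half of that route is known in ensemble learning as the ambiguity decomposition of Krogh and Vedelsby \cite{KV}, which Wood et al.\ \cite{Wood} extend to other losses. The shortest proofs we know are two folklore calculations, reproduced in Section 4.1.

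Kuncheva and Whitaker \cite{KW} showed that, for right-or-wrong outputs, the Kohavi--Wolpert variance is a fixed multiple of the average pairwise disagreement. This amounts to the count $k(m-k)$ and is the closest precedent for our proof. That a quadratic form is determined by its values on zero-one vectors is the standard principle of polarization. Neither ingredient is ours. We have not seen the formula derived from these two, but so elementary an argument may have been noticed before.

Hardness results of the kind proved below are also known. Bahargam, Lappas and Terzi \cite{BLT} showed that it is NP-hard to choose a subset whose mean is nearest to a target. Natarajan \cite{Nat} reduced exact cover to sparse approximation, and Eremeev et al.\ \cite{EKPZ} reduced it to a problem on short vector sums. We use their incidence vectors with one extra coordinate per set. Price, Silwal and Zhou \cite{PSZ} use a similar padding for robust regression.

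\section{The geometric framework}

Consider $m$ classifiers and a dataset with $n$ instances and $p$ classes. Classifier $i$ gives a score in $[0,1]$ to every instance--class pair, and these scores form a point $S^i=(s^i_1,\dots,s^i_{np})$ of $X=\mathbb{R}^{np}$. As in \cite{WD}, the scores of an instance need not add up to one. The true labels, each 0 or 1, form the ideal point $O=(o_1,\dots,o_{np})$. We write $ed$ for Euclidean distance, so that
\[
ed(S^i,O)^2=\sum_{l=1}^{np}(s^i_l-o_l)^2,\qquad
ed(S^i,S^j)^2=\sum_{l=1}^{np}(s^i_l-s^j_l)^2 .
\]
The first distance measures performance and the second dissimilarity. Theorems 1 and 3 below hold for arbitrary real coordinates.

\subsection{Majority voting}

Majority voting returns the centroid $C=\frac1m\sum_i S^i$. The following is the main theorem, Theorem 2 of \cite{WD}.

\medskip
\noindent\textbf{Theorem 1.} For any points $S^1,\dots,S^m$ and $O$ of $X$,
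\begin{equation}\label{eq:main}
ed(C,O)=\frac1m\sqrt{m\sum_{i}ed(S^i,O)^2-\sum_{i<j}ed(S^i,S^j)^2}.
\end{equation}

Proof. Consider the quadratic form
\[
Q(x_1,\dots,x_m)=m\sum_i x_i^2-\Big(\sum_i x_i\Big)^2-\sum_{i<j}(x_i-x_j)^2 .
\]
At a vector with $k$ ones and $m-k$ zeros, its value is
\[
mk-k^2-k(m-k)=0 .
\]
The case $k=1$ shows that every $x_i^2$ has coefficient zero in $Q$, and then $k=2$ shows the same for every $x_ix_j$. So $Q$ is identically zero. Putting $x_i=s^i_l-o_l$ and adding over $l$ gives
\[
m\sum_i ed(S^i,O)^2-m^2\,ed(C,O)^2-\sum_{i<j}ed(S^i,S^j)^2=0,
\]
which is Equation \ref{eq:main}. \hfill$\Box$

\medskip
The proof gives each term a meaning. Read $x_i=1$ as ``voter $i$ is wrong''. There are $mk$ ordered pairs of voters, repetition allowed, whose first member is wrong. In $k^2$ of them the second member is wrong too, and these make up the ensemble error. In the other $k(m-k)$ the second member is right, and these make up the dissimilarity.

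\medskip
\noindent\textbf{Example 1.} Suppose that two of five classifiers give score 1 to a false label and the others give score 0. Of the 10 pairs that begin with a wrong classifier, 6 are disagreements and 4 are joint errors. Accordingly, this coordinate contributes $4/25=(2/5)^2$ to $ed(C,O)^2$. \hfill$\Box$

\medskip
We turn to classifier selection. The next statement is Theorem 3 of \cite{WD}. The argument there writes a special case of selection as an instance of a hard problem, whereas hardness needs a reduction in the opposite direction. Theorem 1 yields one quickly.

\medskip
\noindent\textbf{Theorem 2.} Given $S^1,\dots,S^m$, $O$ and an integer $r$ with $2\le r<m$, it is NP-hard to find $r$ of the points whose centroid is nearest to $O$. This holds even for two classes and zero-one scores.

Proof. The following problem, exact cover by 3-sets, is NP-complete \cite{GJ}: given a set $U$ of size $3r$ and three-element subsets $A_1,\dots,A_m$ of $U$, decide whether $r$ of them partition $U$. We may assume $2\le r<m$, as the other cases can be decided directly.

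Take as instances the elements of $U$ and $m$ new elements $t_1,\dots,t_m$, so that $n=3r+m$. Every instance has true labels $(1,0)$. Classifier $i$ gives scores $(1,0)$ on $A_i\cup\{t_i\}$ and $(0,0)$ elsewhere. Then $ed(S^i,O)^2=n-4$, and $ed(S^i,S^j)^2=8-2|A_i\cap A_j|$ for $i\ne j$. By Theorem 1, the centroid $C_K$ of the points with indices in an $r$-element set $K$ satisfies
\[
r^2\,ed(C_K,O)^2=r^2(n-4)-8\binom r2+2\sum_{i,j\in K,\ i<j}|A_i\cap A_j| .
\]
Only the last sum depends on $K$. It vanishes exactly when the $r$ chosen triples are disjoint, that is, when they partition $U$. So if an exact cover exists, every optimal $K$ is one, and inspecting an optimal $K$ decides the problem. \hfill$\Box$

\subsection{Weighted majority voting}

Weighted majority voting returns $F=\sum_i w^iS^i$ for real weights $w^1,\dots,w^m$. Lagrange's weighted formula follows when voters are weighed instead of counted.

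\medskip
\noindent\textbf{Theorem 3.} If $\sum_i w^i=1$, then
\begin{equation}\label{eq:weighted}
ed(F,O)^2=\sum_i w^i\,ed(S^i,O)^2-\sum_{i<j}w^iw^j\,ed(S^i,S^j)^2 .
\end{equation}

Proof. At a zero-one vector whose ones have total weight $k$, the quadratic form
\[
\sum_i w^ix_i^2-\Big(\sum_i w^ix_i\Big)^2-\sum_{i<j}w^iw^j(x_i-x_j)^2
\]
has value $k-k^2-k(1-k)=0$. As before, all its coefficients vanish. Put $x_i=s^i_l-o_l$ and add over $l$, noting that $\sum_i w^i(S^i-O)=F-O$. \hfill$\Box$

\medskip
Negative weights are allowed. If the weights do not add up to one, adjoin the point $S^0=(0,\dots,0)$ with weight $1-\sum_{i=1}^m w^i$. This leaves $F$ unchanged, and Equation \ref{eq:weighted} applies to the $m+1$ points.

The last statement is Theorem 7 of \cite{WD}. It is supported there by counting the candidate subsets, which does not establish NP-hardness.

\medskip
\noindent\textbf{Theorem 4.} Given linearly independent points $S^1,\dots,S^m$ with $m<np$, the point $O$ and an integer $r$ with $2\le r<m$, it is NP-hard to find $r$ of the points whose best linear combination is nearest to $O$.

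Proof. Use the points constructed for Theorem 2. They are linearly independent, because only classifier $i$ has a nonzero score on $t_i$, and clearly $m<np$. For $|K|=r$ and $F=\sum_{i\in K}w^iS^i$,
\[
ed(F,O)^2=(m-r)+\sum_{i\in K}(w^i-1)^2+\sum_{u\in U}\Big(\sum_{i\in K:\,u\in A_i}w^i-1\Big)^2 .
\]
This is at least $m-r$. Equality holds exactly when all weights equal 1 and every $u$ lies in exactly one chosen triple. For each $K$ the minimum over the weights is attained, by orthogonal projection. So again, if an exact cover exists, every optimal $K$ is one. \hfill$\Box$

\section{Discussion}

\subsection{Counting vs.\ calculation}

A fair comparison must include the best classical proofs. Write $v_i=S^i-O$. The usual one symmetrizes and expands:
\[
\sum_{i<j}\|v_i-v_j\|^2
=\frac12\sum_{i,j}\big(\|v_i\|^2+\|v_j\|^2-2\,v_i\cdot v_j\big)
=m\sum_i\|v_i\|^2-\Big\|\sum_i v_i\Big\|^2 .
\]
The other is summation by parts on the complete graph, which pairs the term $(i,j)$ with the term $(j,i)$:
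\[
\sum_{i<j}\|v_i-v_j\|^2=\sum_{i,j}v_i\cdot(v_i-v_j)
=m\sum_i\|v_i\|^2-\Big\|\sum_i v_i\Big\|^2 .
\]
Both break squared distances into products, pass between unordered and ordered pairs, and factor a double sum. The proof of Theorem 1 has none of these steps, and its only arithmetic is $mk=k^2+k(m-k)$. It is simpler in this sense. On the other hand, it needs a sentence to pass from zero-one vectors to all vectors, and it verifies a given formula, while the calculations also produce it. It is much shorter than the proof in \cite{WD}, but if simplicity is measured by length, it does not improve on the two displays above.

\subsection{Answers to the questions}

Question 1: How little calculation does the formula require?

One count of disagreeing pairs is enough, and only the cases of one and two wrong voters are used.

\medskip
\noindent Question 2: Does the same reasoning apply when the votes are weighted?

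Yes. The number of wrong voters is replaced by their total weight (Theorem 3).

\medskip
\noindent Question 3: Is there a comparably short reason why selecting the best classifiers is hard?

Yes. Under both schemes, a best selection from one family of zero-one classifiers reveals an exact cover whenever there is one (Theorems 2 and 4).

\section{Conclusions}

The distance formula of Wu and Ding is Lagrange's identity for the centre of gravity, and it follows from its hard-vote case, which is a count of pairs. The resulting proof uses no earlier theorem and extends to all real weights. It replaces the algebra of the shortest known proofs by a count, without being shorter than they are. The two hardness theorems of the framework follow from a single reduction, which relies only on the NP-completeness of exact cover.

\begin{thebibliography}{99}

\bibitem{BLT} S. Bahargam, T. Lappas and E. Terzi. The guided team-partitioning problem: definition, complexity, and algorithm. arXiv:1905.03037, 2019.

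\bibitem{BPS} M. Bencze, F. Popovici and F. Smarandache. A generalization of a Leibniz geometrical theorem. arXiv:0710.0342, 2007.

\bibitem{BC} H. Bonab and F. Can. Less is more: a comprehensive framework for the number of components of ensemble classifiers. arXiv:1709.02925, 2017.

\bibitem{Dar} G. Darboux. Note relative \`a deux th\'eor\`emes de Lagrange sur le centre de gravit\'e. \emph{Bull. Soc. Math. France} 7:7--12, 1879.

\bibitem{EKPZ} A. V. Eremeev, A. V. Kelmanov, A. V. Pyatkin and I. A. Ziegler. On finding maximum cardinality subset of vectors with a constraint on normalized squared length of vectors sum. arXiv:1707.06068, 2017.

\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{KV} A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. \emph{Advances in Neural Information Processing Systems} 7, 1994.

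\bibitem{KW} L. I. Kuncheva and C. J. Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. \emph{Machine Learning} 51:181--207, 2003.

\bibitem{Lag} J.-L. Lagrange. Sur une nouvelle propri\'et\'e du centre de gravit\'e. \emph{Nouveaux M\'emoires de l'Acad\'emie de Berlin}, 1783.

\bibitem{vL} J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. arXiv:2203.05267, 2022.

\bibitem{Nat} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24:227--234, 1995.

\bibitem{PSZ} E. Price, S. Silwal and S. Zhou. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354, 2022.

\bibitem{Wood} D. Wood, T. Mu, A. M. Webb, H. W. J. Reeve, M. Luj\'an and G. Brown. A unified theory of diversity in ensemble learning. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{WC} S. Wu and F. Crestani. A geometric framework for data fusion in information retrieval. \emph{Information Systems} 50:20--35, 2015.

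\bibitem{WD} S. Wu and W. Ding. A dataset-level geometric framework for ensemble classifiers. arXiv:2106.08658, 2021.

\bibitem{WLD} S. Wu, J. Li and W. Ding. A geometric framework for multiclass ensemble classifiers. \emph{Machine Learning} 112, 2023.

\end{thebibliography}

\end{document}
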